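# How Much Memory Does a Stochastic Curve Search Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic line search stops backtracking once the learning rate is small. A stochastic curve search with heavy-ball momentum does not, because its acceptance test compares two quantities that both scale with the learning rate. We determine when this persistent backtracking prevents convergence. The answer depends only on the *span* of the non-monotone window, that is, the sum of the learning rates over the iterations that the reference value remembers. If the span is unbounded, bounded runs reach stationarity on nonconvex finite sums under a mild nondegeneracy condition. This holds with unit trial steps, for every momentum parameter, and without interpolation or growth conditions. If the span is bounded, the method fails with arbitrarily high probability on a strongly convex least-squares problem in at most three variables, even when the memory tends to infinity. For learning rates $k^{-a}$ with $0<a<1$ and memory $k^b$, the exact condition is $b>a$.

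## 1 Introduction

Many learning tasks lead to the finite-sum problem

$$\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x). \tag{1}$$

When the terms share a minimizer, stochastic Armijo line searches give fast convergence with little tuning (Vaswani et al., 2019). Galli et al. (2023) extended these guarantees to a non-monotone rule, provided that past losses receive a small enough weight. They also tested a "cross-batch" version of the rule of Grippo et al. (1986), whose reference value is the largest recent mini-batch loss, and observed that it is harder to analyze.

Momentum fits poorly into this scheme, since it often points uphill for the current mini-batch (Fan et al., 2023; Lapucci & Pucci, 2026). Building on Donnini et al. (2025), Anonymous (n.d.) proposed the stochastic curve search (SCS). It backtracks along a parabola from the momentum step toward the stochastic gradient direction, and it admits the cross-batch reference value with bounded memory. Its convergence theorem assumes a maximal strong growth condition and a small initial curve parameter. The memory plays no role in that theorem.

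Less is known without interpolation. Adaptive stepsizes can then be biased by their correlation with the sample (Orvieto et al., 2022). The closest result we know is that of Zhang et al. (2026), who prove exact convergence of stochastic heavy ball with a diminishing Armijo stepsize. Their test examines a plain gradient step, and their exact convergence results require summable momentum parameters.

In this paper we ask whether SCS is harmless where no safeguard is needed, namely with constant momentum and vanishing learning rates. It is harmless on all problems in a broad class exactly when the learning rates inside the window have unbounded sum. In the analyses above, non-monotonicity is something the proof tolerates in limited amounts. Here it is necessary, and no fixed amount is enough.

Section 2 fixes the notation. Section 3 proves that an unbounded span suffices. Section 4 gives the counterexamples and the resulting criterion, and Section 5 concludes.

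## 2 Preliminaries

Each $f_i$ has a locally Lipschitz gradient. The indices $i_k$ are independent and uniform; mini-batches are covered by treating each possible batch as one term of (1). Write $g_k=\nabla f_{i_k}(x^k)$ and $v_k=x^k-x^{k-1}$, with $v_0=0$. Fix $\beta,\sigma,\delta\in(0,1)$.

For the heavy-ball update $s_k=-\tau_kg_k+\beta v_k$, the search curve of SCS is

$$\gamma_k(t)=x^k-t\tau_kg_k+t^2\beta v_k. \tag{2}$$

The method sets $x^{k+1}=\gamma_k(t_k)$, where $t_k$ is the largest $t\in\{1,\delta,\delta^2,\dots\}$ such that

$$f_{i_k}(\gamma_k(t))\le C_k-\sigma t\tau_k\|g_k\|^2,\qquad C_k=\max_{k-m(k)\le l\le k}f_{i_l}(x^l). \tag{3}$$

If no such $t$ exists, which requires $g_k=0$, we set $t_k=0$. Iteration $k$ is a *rejection* if $t_k<1$, and is *accepted* otherwise.

**Definition 1.** *The window of iteration $k$ is $\{k-m(k),\dots,k\}$. Its span is $T_k=\sum_{l=k-m(k)}^k\tau_l$.*

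The following conditions are in force throughout.

**Assumption 1.** *The schedules are deterministic. The sequence $\tau_k>0$ is nonincreasing, with $\sum_k\tau_k=\infty$, $\tau_{k+1}/\tau_k\to1$ and $\tau_k=O(1/\log k)$. The memory satisfies $m(0)=0$ and $m(k)\le m(k+1)\le m(k)+1$.*

Let $w=1/(1-\beta)$. We record three facts, valid while the iterates remain in a fixed bounded set.

First, $v_k$ is a combination of the vectors $-\tau_lg_l$, $l<k$, with coefficients in $[0,\beta^{k-1-l}]$. Assumption 1 gives $\sum_{l<k}\beta^{k-1-l}\tau_l\sim w\tau_k$ and $\sum_{l<k}\beta^{k-l}(k-l)\tau_l^2=O(\tau_k^2)$. Hence $\|v_k\|=O(\tau_k)$ and

$$v_k=-\tau_k\sum_i p_{k,i}\nabla f_i(x^k)+O(\tau_k^2),\qquad p_{k,i}\ge0,\quad \sum_ip_{k,i}\le w+o(1). \tag{4}$$

Second, the usual shifted iterate $z_k=x^k+\beta wv_k$ (Ghadimi et al., 2015) satisfies

$$z_{k+1}=z_k-w\tau_kg_k+we_k,\qquad e_k=v_{k+1}-s_k. \tag{5}$$

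The error $e_k$ is $O(\tau_k)$ and vanishes at accepted iterations.

Third, expanding (3) at $t=1$ shows that every rejection satisfies

$$C_k-f_{i_k}(x^k)+(1-\sigma)\tau_k\|g_k\|^2\le\beta g_k^\top v_k+O(\tau_k^2). \tag{6}$$

When $C_k=f_{i_k}(x^k)$, both sides of (6) have order $\tau_k$. This is why a small learning rate does not switch the search off.

## 3 Convergence with an unbounded span

The main observation is that a rejection is followed, with probability bounded below, by a new record among the sampled losses. The losses are bounded, so a single window has room for only a limited number of such records.

Fix $R>0$, and let $\mathcal E_k$ be the event that $\|x^l\|\le R$ for all $l\le k$.

**Lemma 1.** *For every $\epsilon>0$ there are $D$ and $k_0$ such that, whenever $K\ge\ell\ge\max\{k_0,K-m(K)\}$,*

$$\sum_{k=\ell}^K\tau_k\,\mathbb P\big(\mathcal E_k,\ t_k<1,\ \|g_k\|\ge\epsilon\big)\le D.$$

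*Proof.* See Appendix B. □

Rejections with a small gradient are handled by one further condition.

**Assumption 2.** *If $f_i(x)=\max_jf_j(x)$ and $\nabla f_i(x)=0$, then $\nabla f(x)=0$.*

**Remark 1.** *Assumption 2 holds if each $f_i$ is nonnegative and vanishes at its own stationary points. An example is least squares in which every mini-batch can be fitted on its own. No common minimizer is required.*

**Proposition 1.** *Let Assumption 2 hold. For every $\epsilon>0$ there are $D$ and $k_0$ such that, whenever $K\ge\ell\ge\max\{k_0,K-m(K)\}$ and $T=\sum_{k=\ell}^K\tau_k$,*

$$\frac1T\sum_{k=\ell}^K\tau_k\,\mathbb E\big[\|\nabla f(x^k)\|^2\mathbb 1_{\mathcal E_k}\big]\le\epsilon+D\Big(\frac1T+\tau_\ell\Big).$$

*If a term attaining $\max_jf_j(x)$ never has zero gradient for $\|x\|\le R$, the same holds with $\epsilon=0$.*

*Proof.* See Appendix A. □

**Remark 2.** *The case $\epsilon=0$ covers the problems of Remark 1 whose terms have no common zero. With $\tau_k=\tau_0/\sqrt{k+1}$ and $m(k)=\lfloor k/10\rfloor$, the bound is then $O(K^{-1/2})$, the usual order for nonconvex SGD. The constant $D$ depends on the problem and can be very large.*

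## 4 Failure with a bounded span

### 4.1 A common ingredient

Both counterexamples contain an outlier with a large loss and a small gradient:

$$f_0(x)=\tfrac12\big(\lambda^{-1}+\lambda^2\phi(x)\big)^2. \tag{7}$$

Here $\phi$ is a linear functional and $\lambda>0$ is small. We run SCS with learning rates $\alpha_k=\lambda\tau_k$. By (2) and (3), this is the same as keeping $\tau_k$ and multiplying every loss by $\lambda$, so the examples apply to the given schedule. Facts (4)–(6) hold with $\alpha_k$ in place of $\tau_k$, uniformly in $\lambda$.

**Lemma 2.** *Suppose that the other losses do not depend on $\lambda$. For small $\lambda$, while the iterates remain in a fixed bounded set, the following hold.*

*(a) If $i_k\ne0$ and the window contains a draw of the outlier, then $t_k=1$.*

*(b) If $i_k=0$ and $t_k<1$, then $\phi(x^k+s_k)\ge\phi(x^l)-O(\lambda\alpha_k)$ for every $l$ in the window with $i_l=0$. In particular, $\phi(v_k)\ge-O(\lambda\alpha_k)$ and $\phi(e_k)\le O(\lambda\alpha_k)$.*

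*(c) If $i_k=0$ and $x^k$ maximizes $\phi$ among the iterates of the window, then $\phi(v_{k+1})\le0$.*

*Proof.* See Appendix B. □

The outlier thus barely moves the iterate itself, but it cancels momentum that would carry $\phi$ to a new record.

### 4.2 Bounded memory

Let $n=1$ and $\phi(x)=x$. The losses are $f_\pm(x)=\frac12(x\mp1)^2$ together with $N-2$ copies of the outlier, all labeled $0$. For fixed $N$, the minimizer of $f$ tends to $0$ as $\lambda\to0$.

**Proposition 2.** *Suppose that $m(k)\le M$ for all $k$, and start at $\hat x=-\beta/(2-\beta)$. For every $\epsilon>0$ there is $N$ such that*

$$\mathbb P\big(|x^k-\hat x|\le\epsilon\ \text{ for all }k\big)\to1\qquad\text{as }\lambda\to0.$$

*Proof.* See Appendix C. □

### 4.3 Growing memory

When $m(k)\to\infty$ we use a different mechanism, a recurring burst. Let $n=N=3$, $A=\operatorname{diag}(3,2,1)$ and $\mathbf 1=(1,1,1)^\top$. The losses are (7) and

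$$f_{\pm1}(x)=\tfrac12\|A^{1/2}x\pm A^{-1/2}\mathbf 1\|^2,\qquad\text{with}\quad \phi(x)=H(x_2-x_1)-x_3. \tag{8}$$

The minimizer of $f$ again tends to $0$ as $\lambda\to0$.

While $\phi$ rises, rejections push the iterate along $\mathbf 1$. For large $H$, the unequal decay of $x_1$ and $x_2$ turns this push into a further rise of $\phi$. After the burst the iterate relaxes toward the solution, but from the side on which $\phi$ eventually rises again. A short window has by then forgotten the previous peak, and the burst repeats.

**Proposition 3.** *Suppose that $m(k)\to\infty$ and $\sup_kT_k<\infty$. There are $H,c>0$, depending only on $\beta$, such that from $x^0=(1,1,0)^\top/H$,*

$$\mathbb P\big(c\le\|x^k\|_\infty\le3\ \text{ for all }k\big)\to1\qquad\text{as }\lambda\to0.$$

*Proof.* See Appendix D. □

### 4.4 The criterion

**Theorem 1.** *Fix $\beta,\sigma,\delta\in(0,1)$ and schedules satisfying Assumption 1. The following are equivalent.*

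1. *$\sup_kT_k=\infty$.*
2. *For every problem satisfying Assumption 2 and every $x^0$, we have $\liminf_k\|\nabla f(x^k)\|=0$ almost surely on the event that $\{x^k\}$ is bounded.*
3. *The conclusion of statement 2 holds for all least-squares problems with $n\le3$, $f$ strongly convex and $\min f_i=0$ for every $i$.*

*Proof.* Assume statement 1. In Proposition 1 take $\ell=\max\{k_1,K-m(K)\}$, so that $T\ge T_K-\sum_{k<k_1}\tau_k$. Choosing $\epsilon$ small, then $k_1$ large, then $T_K$ large gives

$$\liminf_k\mathbb E[\|\nabla f(x^k)\|^2\mathbb 1_{\mathcal E_k}]=0.$$

Fatou's lemma, applied for each integer $R$, gives statement 2. Statement 2 implies statement 3 by Remark 1. If statement 1 fails, then $m(k)$ is bounded or tends to infinity, and Proposition 2 or Proposition 3 contradicts statement 3. □

**Remark 3.** *For $\tau_k=\tau_0(k+1)^{-a}$ with $0<a<1$ and $m(k)\asymp k^b$ with $0\le b\le1$, the criterion is $b>a$. The experiments of Anonymous (n.d.) use essentially $m(k)=\lfloor k/10\rfloor$, capped at $400$. With these learning rates, the capped memory fails and the uncapped memory succeeds. For $a=1$, both fail.*

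**Remark 4.** *The search itself causes these failures. Without it $e_k=0$, and the proof of Proposition 1 gives statement 2 for every schedule. There is no conflict with the theorem of Anonymous (n.d.), whose growth condition excludes our examples.*

## 5 Conclusions

With vanishing learning rates, the heavy-ball curve search reaches stationarity on all problems of our class exactly when its window has unbounded span. The criterion does not involve the momentum, Armijo or backtracking parameters, and meeting it only requires storing more scalar loss values.

Our results concern deterministic learning rates and the update (2). They do not cover Polyak-type choices of $\tau_k$ or other trial updates, and we do not claim that $\liminf$ can be replaced by $\lim$ in Theorem 1.

## References

Anonymous. Safely exploring large momentum steps with stochastic curve searches. Manuscript under double-blind review, n.d.

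M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 44(1):328–348, 2005.

F. Donnini, M. Lapucci, and P. Mansueto. Efficient globalization of heavy-ball type methods for unconstrained optimization based on curve searches. Preprint, 2025.

C. Fan, S. Vaswani, C. Thrampoulidis, and M. Schmidt. MSL: An adaptive momentum-based stochastic line-search framework. In *OPT 2023: Optimization for Machine Learning*, 2023.

L. Galli, H. Rauhut, and M. Schmidt. Don't be so monotone: Relaxing stochastic line search in over-parameterized models. In *NeurIPS*, 2023.

E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. In *European Control Conference*, 2015.

L. Grippo, F. Lampariello, and S. Lucidi. A nonmonotone line search technique for Newton's method. *SIAM Journal on Numerical Analysis*, 23(4):707–716, 1986.

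M. Lapucci and D. Pucci. Effectively leveraging momentum terms in stochastic line search frameworks for fast optimization of finite-sum problems. *Computational Optimization and Applications*, 2026.

A. Orvieto, S. Lacoste-Julien, and N. Loizou. Dynamics of SGD with stochastic Polyak stepsizes: Truly adaptive variants and convergence to exact solution. In *NeurIPS*, 2022.

S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel, and S. Lacoste-Julien. Painless stochastic gradient: Interpolation, line-search, and convergence rates. In *NeurIPS*, 2019.

J. Zhang, Q. Shi, and Y. Gu. Stochastic heavy ball with Polyak step size and Armijo line search: A general convergence analysis. arXiv:2609.36668, 2026.

## A Proof of Proposition 1

Let $\mathbb E_k$ and $\mathbb P_k$ condition on $i_0,\dots,i_{k-1}$. On $\mathcal E_k$ we have $z_k=x^k+O(\tau_k)$. So (5) and the descent lemma give a constant $D_0$ with

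$$\mathbb E_k[f(z_{k+1})]-f(z_k)\le-w\tau_k\|\nabla f(x^k)\|^2+D_0\tau_k\|\nabla f(x^k)\|\,\mathbb P_k(t_k<1)+D_0\tau_k^2.$$

Multiply by $\mathbb 1_{\mathcal E_k}$, take expectations and sum over $\ell\le k\le K$. The events $\mathcal E_k$ decrease, so the left side telescopes to a bounded quantity. With $Q=\{x:\|x\|\le R,\ \|\nabla f(x)\|\ge\epsilon/D_0\}$, we obtain

$$\sum_{k=\ell}^K\tau_k\mathbb E\big[\|\nabla f(x^k)\|^2\mathbb 1_{\mathcal E_k}\big]\le\epsilon T+O\Big(1+\tau_\ell T+\sum_{k=\ell}^K\tau_k\mathbb P(\mathcal E_k,\ t_k<1,\ x^k\in Q)\Big). \tag{9}$$

By Assumption 2, the continuous functions $\|\nabla f_i\|+\max_jf_j-f_i$ are positive on the compact set $Q$. They are therefore at least some $2\epsilon'>0$ there. Under the additional hypothesis of the proposition, this also holds for $\epsilon=0$.

Rejections with $\|g_k\|\ge\epsilon'$ contribute $O(1)$ to the last sum in (9), by Lemma 1. For any other rejection in $Q$, (6) gives, for large $k_0$,

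$$\max_jf_j(x^k)\ge f_{i_k}(x^k)+\epsilon'\ge C_k+\epsilon'/2.$$

The window of $k$ contains $\ell,\dots,k$, because $k-m(k)$ is nondecreasing. Over this range each loss changes by $O(\tau_\ell)$ per iteration. Hence, for some $c'>0$, the maximizing index was not drawn in the preceding $J_k=\min\{k-\ell,\lfloor c'/\tau_\ell\rfloor\}$ iterations.

The probability that some index is missing from these draws is at most $N(1-1/N)^{J_k}$, and

$$\sum_{k=\ell}^K\tau_kN(1-1/N)^{J_k}\le N^2\tau_\ell+O(\tau_\ell T).$$

Dividing (9) by $T$ completes the proof. □

## B Proofs of the auxiliary lemmas

*Proof of Lemma 1.* Suppose that $\mathcal E_k$ holds, $t_k<1$ and $\|g_k\|\ge\epsilon$. Write $i=i_k$. By (6), $C_k\le f_i(x^k)+O(\tau_k)$. By (4) and (6), for large $k$ there is an index $j$ such that $h=\nabla f_j(x^k)$ satisfies

$$g_k^\top h\le-\kappa,\qquad\kappa=\frac{(1-\sigma)\epsilon^2}{2w}.$$

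In particular, $\|h\|$ is bounded away from zero.

Fix an integer $r$ and suppose that the next $r$ draws are $j,\dots,j,i$. This has conditional probability $N^{-r}$. For large $k$ the resulting iterates stay in the ball of radius $R+1$, and

$$v_{k+l}=-\tau_kb_lh+O(\beta^l\tau_k)+o(\tau_k),\qquad1\le l\le r.$$

Here $b_1=0$ and $b_{l+1}=\beta t_{k+l}^2b_l+t_{k+l}\ge0$. The $O$-constants do not depend on $r$, and $o(\cdot)$ refers to $k\to\infty$ with $r$ fixed.

By (6), a rejection at $k+l$ with $l<r$ requires $(1-\sigma)\|h\|^2\le O(\beta^l)+o(1)$. This is impossible for $l\ge l_0$, where $l_0$ does not depend on $r$. So $b_l\ge1$ for $l_0<l\le r$, and

$$f_i(x^{k+r})\ge f_i(x^k)+\tau_k\big((r-l_0)\kappa-O(1)-o(1)\big).$$

Choosing $r$ and then $k_0$ large, we get $f_{i_{k+r}}(x^{k+r})\ge C_k+\tau_k$.

Let $F$ bound all $|f_i|$ on the ball of radius $R+1$. Let $W_k$ be $\max_{\ell\le l\le k}f_{i_l}(x^l)$, truncated to $[-F,F]$. This sequence is nondecreasing, and $W_k\le C_k$ on $\mathcal E_k$ for $\ell\le k\le K$. Therefore

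$$\mathbb E[W_{k+r}-W_k]\ge N^{-r}\tau_k\,\mathbb P(\mathcal E_k,\ t_k<1,\ \|g_k\|\ge\epsilon).$$

Summing over $k$ proves the lemma with $D=2FrN^r$. □

*Proof of Lemma 2.* On a bounded set, $f_0$ exceeds the other losses by an amount tending to infinity. This gives (a).

On the same set, $f_0$ is an increasing function of $\phi$ with slope at least $\lambda/2$, and $\|\nabla f_0\|=O(\lambda)$. A rejection of the outlier gives $f_0(x^k+s_k)>f_0(x^l)-O(\lambda^2\alpha_k)$, which is the first claim of (b). The other two follow by taking $l=k$ and using $e_k=(1-t_k)\alpha_kg_k-(1-t_k^2)\beta v_k$.

In case (c) we have $C_k=f_0(x^k)$, so $f_0(x^{k+1})\le f_0(x^k)$. □

The counterexamples also use the following estimate.

**Lemma 3.** *Let $(Z_k)$ be martingale differences, possibly depending on $\lambda$, with $|Z_k|\le\lambda^{-1/4}\alpha_k$. With probability tending to one as $\lambda\to0$,*

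$$\Big|\sum_{k=i}^{j-1}Z_k\Big|\le\lambda^{1/8}\Big(1+\sum_{k=i}^{j-1}\alpha_k\Big)\qquad\text{for all }i<j.$$

*Proof.* Consider the partial sums that start at $i$ and have $\sum\alpha_k\le2$. By the maximal Azuma–Hoeffding inequality, one of them exceeds $\lambda^{1/8}$ in modulus with probability at most $2\exp(-\lambda^{-1/4}/(4\tau_i))$. Since $\tau_i=O(1/\log(i+2))$, the sum of these bounds over $i$ tends to zero. Any interval splits into at most $1+\sum\alpha_k$ such pieces. □

## C Proof of Proposition 2

We may assume $\epsilon<(1-|\hat x|)/2$, and we follow the iterates until they first leave $[\hat x-\epsilon,\hat x+\epsilon]$. On this interval, $|f_\pm'|$ is bounded away from zero. Unrolling (2) gives

$$x^j-x^i=-\sum_{l=i}^{j-1}\alpha_l\omega_lg_l+O(\lambda),\qquad\omega_l=t_l\sum_{p=l}^{j-1}\ \prod_{q=l+1}^p\beta t_q^2\in[0,w]. \tag{10}$$

Fix a large $J>M$. Call a draw of $f_\pm$ at time $l$ *isolated* if all other draws in $[l-J,l+J]$ are outliers. Consider an isolated draw with $k_0\le l<j-J$, where $k_0$ is large and independent of $\lambda$. The excluded times contribute $O(\lambda)$ to (10).

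The velocities $v_{l-M},\dots,v_l$ are $O((\beta^{J-M}+\lambda)\alpha_l)$. For large $J$ and small $\lambda$, (6) therefore gives $t_l=1$, and $v_{l+1}$ has the sign of $-g_l$ and size of order $\alpha_l$.

- If the draw is $f_-$, the velocity is negative. By Lemma 2(b) the next $J$ iterations are accepted, so $\omega_l\ge w(1-\beta^J)$.
- If the draw is $f_+$, then $x^{l+1}$ is the largest iterate of its window. Lemma 2(c) gives $\beta t_{l+1}^2v_{l+1}=O(\lambda\alpha_l)$, so $\omega_l=1+O(\lambda)$.

Each of $f_\pm$ is drawn with probability $1/N$, and a non-isolated draw occurs with probability at most $8J/N^2$. The indicators of these events are independent along residue classes modulo $2J+1$. Put $\Sigma=\sum_{l=i}^{j-1}\alpha_l$. By Lemma 3, with probability tending to one, the $\alpha_l$-weighted counts of these events equal their means up to $o(1)(1+\Sigma)$, simultaneously for all $i<j$.

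Now $(1-x)-w(1+x)=-(1+w)(x-\hat x)$. If $x^l\ge\hat x+\epsilon/2$ for $i\le l<j$, then (10) yields

$$x^j-x^i\le\frac\Sigma N\Big(-\frac{(1+w)\epsilon}2+O\big(\beta^J+J/N\big)\Big)+o(1)(1+\Sigma).$$

Choose $J$ and then $N$ so that the bracket is negative. As $\lambda\to0$, the right side is at most $o(1)$, uniformly in $i$ and $j$. The iterates therefore cannot travel from $\hat x+\epsilon/2$ to $\hat x+\epsilon$. Reversing the inequalities excludes an exit on the left. □

## D Proof of Proposition 3

We average the method over blocks and pass to a differential inclusion, in the spirit of Benaïm et al. (2005). We then show that its solutions keep returning to a set away from the origin.

Put

$$\mu(x)=-\phi(Ax)=H(3x_1-2x_2)+x_3.$$

Since $\phi(\mathbf 1)=-1$, we have $-\phi(\nabla f_{\pm1})=\mu\pm1$. Write $\mu^\pm=\max\{\pm\mu,0\}$ and $\bar b=2w/3$. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on $H$. **The constants $\Gamma$, $c_0$ and $\mu_0$ below depend only on $\beta$.**

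### D.1 Averaging over a block

The first $k_\lambda=\lceil\lambda^{-1/2}\rceil$ iterations move the iterate by $o(1)$. Split the later ones into blocks of length $J$. Let $J\to\infty$ as $\lambda\to0$, so slowly that $J\le\lambda^{-1/5}$ and, for all $k\ge k_\lambda$,

$$m(k)\ge J,\qquad\tau_{k+J}/\tau_k=1+o(1/J).$$

We stop the analysis when a block starts outside $\{\|x\|_\infty\le3\}$. Define the record increment

$$\Delta_k=\Big(\phi(x^k)-\max_{k-m(k)\le l<k}\phi(x^l)\Big)^+\le\phi(v_k)^+.$$

**Lemma 4.** *Consider a block starting at $x$ with learning rate $\alpha$, and condition on the past. Let $J\rho$ be the expected number of rejections in the block, and let $J\alpha\Delta$ be the expected sum of its record increments. There are numbers $a,b$ such that the expected displacement is $-J\alpha(a\mathbf 1+bAx+o(1))$. With $\mu=\mu(x)$ and $u=a+b\mu$, the following hold up to uniform $o(1)$ errors:*

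$$|a|\le b,\qquad\tfrac23\le b\le w,\qquad|a|+|b-\bar b|\le\Gamma\rho, \tag{11}$$

$$u+\tfrac{w\beta}3\Delta\le\bar b\mu, \tag{12}$$

$$\rho\le\Gamma(u+\bar b\mu^-). \tag{13}$$

*Proof.* Renumber the iterations of the block as $0,\dots,J-1$. Since $i_l\in\{0,\pm1\}$,

$$\alpha_lg_l=\alpha\big(i_l\mathbf 1+|i_l|Ax+o(1/J)\big).$$

Let $l_0$ be the first draw of the outlier in the block, or $J$ if there is none. Then $\mathbb El_0\le2$. By Lemma 2(a), only outlier iterations can be rejected from $l_0$ on.

*Proof of (11).* Set $a_0=b_0=0$ and

$$a_{l+1}=\beta t_l^2a_l+t_li_l,\qquad b_{l+1}=\beta t_l^2b_l+t_l|i_l|.$$

Then $v_l=-\alpha(a_l\mathbf 1+b_lAx+O(\beta^l)+o(1))$. Let $a$ and $b$ be the expected averages of $a_1,\dots,a_J$ and $b_1,\dots,b_J$. This gives the displacement formula, and in particular

$$\mathbb E[\phi(x^J)-\phi(x^0)]=J\alpha(u+o(1)).$$

We have $|a_l|\le b_l\le w$, and $b_{l+1}\ge1$ after every accepted draw of $\pm1$. The differences $a_{l+1}-\beta a_l-i_l$ and $b_{l+1}-\beta b_l-|i_l|$ have modulus at most $w$ and vanish at accepted iterations. Summing them gives (11).

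*Proof of (12).* The random walk $S_j=w\sum_{l<j}(i_l+\mu|i_l|)$ has mean increment $\bar b\mu$. By (5),

$$\phi(x^j)-\phi(x^i)=\alpha(S_j-S_i)+w\sum_{l=i}^{j-1}\phi(e_l)+O(\alpha). \tag{14}$$

If $i_l=0$, then $\phi(e_l)\le-\beta\Delta_l+O(\lambda\alpha)$. This follows from Lemma 2(b) when $\Delta_l=0$, and from Lemma 2(c) when $\Delta_l>0$. The value $\Delta_l$ is known before $i_l$ is drawn, and the outlier has probability $1/3$. The other iterations contribute $O(\alpha l_0)$ to the sum in (14). Taking expectations over the whole block gives (12).

*Proof of (13).* For $j\ge l_0$, let $W_j=\max\{\phi(x^l):0\le l\le j,\ i_l=0\}$. Put $G=W_{J-1}-W_{l_0}$, or $G=0$ if $l_0=J$.

Let $i$ be the last outlier iteration of the block that is a rejection or attains $W_{J-1}$. By Lemma 2(b), $\phi(x^i)\ge W_{J-1}-O(\alpha)$. No rejection follows $i$ in the block, so (14) gives

$$G\le\phi(x^J)-\phi(x^0)+\alpha\max_{j\le J}(S_j-S_J)+O(\alpha(1+l_0)).$$

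This also holds when $l_0=J$. By Doob's inequality for the reversed walk, the maximum has expectation at most $J\bar b\mu^-+O(\sqrt J)$. Hence

$$0\le\mathbb EG\le J\alpha(u+\bar b\mu^-+o(1)). \tag{15}$$

Suppose first that $\mu<-1/2$. By Lemma 2(b) and (14), a rejection at $l\ge l_0$ requires $S_l-S_{l_0}\ge-O(1)$. The walk has bounded increments and drift below $-\bar b/2$, so this happens $O(1)$ times in expectation. Thus $\rho=o(1)$, and (15) gives (13).

Suppose now that $\mu\ge-1/2$, so that $1+|\mu|\le3(1+\mu)$. By (4), both $|\phi(v_l)|$ and $|\phi(s_l)|$ are at most $\Lambda\alpha$, where $\Lambda=4w(1+\mu)$. After a rejection at $l\ge l_0$, Lemma 2(b) gives

$$\phi(x^{l+1})\ge W_l-2\Lambda\alpha-o(\alpha).$$

Let $r=\lceil12w^2\rceil+4$ and $l+r<J$. With probability $3^{-r}$ the next draws are $1,\dots,1,0$. The first $r-1$ of them are accepted and raise $\phi$ by at least $\alpha((r-1)(1+\mu)-w\Lambda-o(1))$. It follows that $W_{l+r}\ge W_l+\alpha$. Summing over $l$ gives

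$$J\rho\le r3^r\,\mathbb EG/\alpha+O(1),$$

and (15) gives (13). □

### D.2 The limiting dynamics

Call a Lipschitz path $x(\theta)$ *admissible* if, almost everywhere, $x'=-Ax+q\mathbf 1$ with $|q|\le1$ and

$$\begin{aligned}q&=0&&\text{if }\mu\le0,\\ \mu-q&\ge c_0\min\{\mu,1\}&&\text{if }\mu\ge0,\\ q&\ge c_0\mu&&\text{if }0\le\mu\le2\mu_0.\end{aligned} \tag{16}$$

Apply Lemma 3 to the centered block displacements and the centered block sums of $\Delta_k$, indexing each by the start of its block. Let $\mathcal G_\lambda$ be the resulting event, so that $\mathbb P(\mathcal G_\lambda)\to1$.

**Lemma 5.** *There are $c_0,\mu_0\in(0,1/2]$ with the following property. Take a sequence $\lambda\to0$, outcomes in $\mathcal G_\lambda$, and block starts $k$, before stopping, with $\|x^k\|_\infty\le2$. Interpolate the iterates from $k$ on against the time $\sum\alpha_l$. Then a subsequence converges locally uniformly to a path that is admissible after a bi-Lipschitz change of time.*

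*Proof.* The paths are equi-Lipschitz, and the block coefficients $a,b,\rho,\Delta$ are bounded step functions of time. Pass to a subsequence along which the paths converge locally uniformly and the coefficients converge weak-*.

On $\mathcal G_\lambda$ the martingale errors vanish, so the limit satisfies $\dot x=-a\mathbf 1-bAx$ and $\dot\phi=u$. The constraints (11)–(13) are convex in the coefficients and continuous in $x$, so they hold almost everywhere. Since $|a|\le b$, the limit stays in $\{\|x\|_\infty\le2\}$, and stopping plays no role.

The left endpoints of the windows are nondecreasing. Hence, for $i<j$,

$$\phi(x^j)-\max_{i-m(i)\le l\le i}\phi(x^l)\le\sum_{i<l\le j}\Delta_l.$$

The maximum differs from $\phi(x^i)$ by $O(\lambda T_i)=o(1)$; this is where the bounded span is used. Thus $u\le\Delta$ in the limit. With $\kappa=w\beta/3$, (12) becomes

$$u+\kappa u^+\le\bar b\mu.$$

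Change time by $d\theta=b\,dt$ and put $q=-a/b$. Then $|q|\le1$ and $\mu-q=u/b$.

If $\mu\le0$, then $u+\bar b\mu^-\le0$. So $\rho=0$ by (13), and $q=0$ by (11).

If $\mu>0$, then $0\le\rho\le\Gamma u$, and (11) gives $\bar b\mu-u\le\Gamma^2(1+\mu)u$. This proves the second line of (16). Moreover $u\le\bar b\mu/(1+\kappa)$ and $b\ge\bar b-\Gamma^2\bar b\mu$, so

$$-a=b\mu-u\ge\bar b\mu\Big(\frac\kappa{1+\kappa}-\Gamma^2\mu\Big).$$

This proves the third line. □

### D.3 Recurrence

Fix $H\ge50/(c_0\mu_0)$, and put

$$y=x_3,\qquad Y=(H-3)y-\mu-4\phi,\qquad\Psi=\mu-6\phi-2y.$$

Along an admissible path, direct differentiation gives

$$\begin{aligned}\phi'&=\mu-q,& y'&=-y+q,\\ \mu'&=-5\mu-6\phi-2y+(H+1)q,\qquad& Y'&=-Y+2\phi+2y,\\ \Psi'&=\Psi+2y-12\mu+(H+5)q.\end{aligned} \tag{17}$$

Define the compact sets

$$\begin{aligned}\mathcal U&=\{\|x\|_\infty\le2,\ \mu\ge\mu_0,\ |\phi|\le2,\ Y\ge-8\},\\ \mathcal V&=\{\|x\|_\infty\le\tfrac32,\ \mu\ge2\mu_0,\ |\phi|\le1,\ Y\ge-5\}.\end{aligned}$$

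The set $\mathcal V$ lies in the interior of $\mathcal U$. It contains the starting point $(1,1,0)^\top/H$, where $\mu=1$, $\phi=0$ and $Y=-1$.

**Lemma 6.** *There is $c>0$ such that every admissible path starting in $\mathcal U$ lies in $\mathcal V$ at some time $\theta\ge2$, and satisfies $2c\le\|x\|_\infty\le2$ until then.*

*Proof.* Since $|q|\le1$, we have $\|x(\theta)\|_\infty\le1+e^{-\theta}$. We follow the path through three stages.

*Ascent.* If $\phi\le3$ and $\mu\in[\mu_0/2,\mu_0]$, then

$$\mu'\ge-\tfrac52-18-4+Hc_0\mu_0/2>0.$$

So $\mu\ge\mu_0$ until $\phi$ reaches $3$, which happens in finite time by (16). After that, $\phi$ is nondecreasing until the first zero $\theta_1$ of $\mu$.

This zero exists. Otherwise (16) and the boundedness of $\phi$ and $\mu$ would keep $\int_0^\theta\mu$ bounded. Then $\int_0^\theta q$ would be bounded by the equation for $\phi$, and $\int_0^\theta x$ by the equation for $x$. This contradicts $\phi\ge3$ for all large times.

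Up to $\theta_1$ we have $Y'\ge-Y-8$, so $Y\ge-8$. Therefore $y_1=y(\theta_1)$ satisfies $(H-3)y_1=Y+4\phi\ge4$.

*Relaxation.* By (16), $q\le\mu^+$, so (17) gives $\mu'<0$ near $\theta_1$. Thus $\mu$ becomes negative and $q=0$. Put $\zeta=e^{-(\theta-\theta_1)}$ and $p=3Hx_1(\theta_1)\le6H$. Until $\mu$ vanishes again,

$$\mu=\zeta(1-\zeta)(y_1-p\zeta),\qquad\phi=\frac{p+y_1}2\zeta^2-\frac p3\zeta^3-y_1\zeta,\qquad y=y_1\zeta.$$

From $\phi(\theta_1)\ge3$ we get $p\ge18$. The next zero $\theta_2$ of $\mu$ therefore occurs at

$$\zeta_2=y_1/p\in\Big[\frac2{3H^2},\ \frac19\Big].$$

In particular $\theta_2-\theta_1>2$. At $\theta_2$,

$$y\ge\frac8{3H^3},\qquad\phi=y\Big(\frac{\zeta_2}6-\frac12\Big)\ge-1,\qquad\Psi=y(1-\zeta_2)\ge\frac2{H^3}.$$

*Restart.* After $\theta_2$, as long as $\mu\le2\mu_0$, we have $q\ge c_0\mu^+$. Since $Hc_0\ge12$, (17) gives $y'\ge-y$ and $\Psi'\ge\Psi$. As $\Psi$ is bounded, $\mu$ first reaches $2\mu_0$ at a time $\theta_3$, with $\theta_3-\theta_2$ bounded in terms of $H$.

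On $[\theta_2,\theta_3]$ we have $\mu'=\Psi-6\mu+(H+1)q\ge-6\mu$. So $\mu\ge0$ there and $\phi$ is nondecreasing. At $\theta_3$, the inequalities $\Psi>0$ and $y>0$ give

$$-1\le\phi\le\mu/6\le1,\qquad Y\ge-\mu-4\phi\ge-5.$$

Also $\|x(\theta_3)\|_\infty\le1+e^{-2}$. Hence $x(\theta_3)\in\mathcal V$.

At every time in $[0,\theta_3]$, either $\mu\ge\mu_0$, or $\phi\ge3$, or $y$ exceeds a positive constant depending only on $H$. This provides $c$. □

### D.4 Conclusion

We claim that the following holds on $\mathcal G_\lambda$ for all small $\lambda$. Every block start in $\mathcal U$ that precedes stopping is followed by a later block start in $\mathcal U$, and all iterates in between satisfy $c\le\|x^k\|_\infty\le3$.

Suppose not, and take counterexamples along a sequence $\lambda\to0$. By Lemma 5, a subsequence converges, up to a change of time, to an admissible path starting in $\mathcal U$. By Lemma 6, this path reaches $\mathcal V\subset\operatorname{int}\mathcal U$ at a positive time while keeping $2c\le\|x\|_\infty\le2$. The duration of a block tends to zero, so late members of the subsequence satisfy the claim. This is a contradiction.

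For small $\lambda$, the iterates up to $k_\lambda$ lie within $o(1)$ of $x^0\in\mathcal V$, so the first block starts in $\mathcal U$. Induction gives $c\le\|x^k\|_\infty\le3$ for every $k$ on $\mathcal G_\lambda$, an event whose probability tends to one. □
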